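# Multi-Robot Informative Path Planning along Highly Correlated Transects: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of robots sampling a Gaussian process along a transect can plan its paths by dynamic programming, but the known guarantees require time exponential in the correlation length $\ell$ along the transect. This paper asks what the best paths achieve, and what they look like, when $\ell$ is large. For both the entropy and the mutual information criterion, we give a planner that takes $O(\ell^{2/3})$ operations per column and loses only $\exp(-c\ell^{2/3})$ nats per column, apart from an $O(\log^2\ell)$ end effect. The loss is measured against a concave relaxation, and we prove that the exponent $2/3$ is exact: outside two symmetric cases and a set of $\ell$ of finite measure, the optimal paths fall short of the relaxation by $\exp(-\ell^{2/3+o(1)})$ per column. The shortest repeating pattern that comes within twice this gap has period $\exp(\ell^{2/3+o(1)})$. In the two symmetric cases, the gap is $\exp(-\pi^2\ell^2/4+O(\log\ell))$.

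**Keywords:** active sensing, Gaussian process, transect sampling, noise shaping, integrality gap

## 1. Introduction

In transect sampling, $k$ robots cross a grid of $r$ rows and $n$ columns and measure $k$ locations in each column. Cao, Low, and Dolan [4], extending [14], plan such paths by two dynamic programs: MEPP$(m)$ for entropy and M²IPP$(m)$ for mutual information. Their loss bounds start to decay only when the memory $m$ reaches the correlation length $\ell$ along the transect, and the running time is then at least $\binom rk^{\ell}$. They accordingly advise aligning the transect with a direction of low correlation.

However, $\ell$ is measured in columns, so it grows whenever the robots sample faster. This raises the following question:

> As the correlation along the transect grows, how much information do the best paths gather, and can a short repeating pattern gather it?

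Existing methods give coarse answers. Greedy selection has constant-factor guarantees [12]; see [10] for a recent account. Concave relaxations give upper bounds for path planning [15]. In Kalman filter scheduling, fast switching approaches such a bound [13], and periodic schedules approach the optimum [18]. Closest to our algorithm is sum-up rounding for experimental design [17], whose error is bounded by a power of the mesh size. We know of no earlier superpolynomial bound for such roundings.

Our algorithm borrows from sigma-delta quantization [5], specifically the filters of Güntürk [8] (see also [6]). The standard lower bounds in that field count the signals of a large class [11]. They do not apply here, where the signal is a single constant. Our lower bound is closer to the theorem of Szegő, Helson, and Borichev, Sodin, and Weiss [2] that a finitely valued sequence with a spectral gap is periodic. We need a quantitative statement for sequences that have only an approximate gap and need not be periodic.

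The contributions of this paper are:

- A planner for both criteria that runs in time polynomial in $\ell$ and loses $\exp(-c\ell^{2/3})$ per column (Section 3).
- A lower bound with the same exponent for all paths, and a classification of the cases in which it fails for reasons of symmetry (Section 4).
- Upper and lower bounds, again with exponent $2/3$, on the period of near-optimal paths (Section 4).

## 2. Background

### 2.1 Transect Sampling Task

Let $1\le k<r$. The locations sampled in a column are encoded by a vector in
$$\mathcal X=\{x\in\{0,1\}^r:\textstyle\sum_jx_j=k\}.$$
A *path* of the team is any sequence $x_{1:n}\in\mathcal X^n$. The convex hull of $\mathcal X$ is $\mathcal W=\{w\in[0,1]^r:\sum_jw_j=k\}$, and we call its points *allocations*.

### 2.2 Gaussian Process-Based Anisotropic Field

We use the squared exponential model of [4], scaled to unit noise variance. The measurements $Z$ on the grid have covariance $I+K$, where
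$$K=\eta^{-1}\,\Gamma\otimes B,\qquad \Gamma_{tt'}=e^{-(t-t')^2/(2\ell^2)},\qquad B_{ij}=b^{(i-j)^2}.$$
Here $\eta>0$ is the noise-to-signal ratio and $b\in(0,1)$ is the signal correlation between adjacent rows. We fix $r,k,\eta,b$ and assume $\ell\ge\ell_0$ throughout. The positive constants $\ell_0,c,C$ depend only on the fixed parameters and may change from line to line.

For weights $v\in([0,1]^r)^n$ with diagonal matrix $V$, put
$$F(v)=\tfrac12\log\det(I+K^{1/2}VK^{1/2}),\qquad G(v)=F(v)+\tau F(\mathbf 1-v).$$
The entropy of the measurements on a path $x$ is $F(x)+\frac{kn}2\log 2\pi e$. Their mutual information with the remaining measurements is $F(x)+F(\mathbf 1-x)-F(\mathbf 1)$. So both problems of [4] ask for
$$G_n^*=\max_{x\in\mathcal X^n}G(x),$$
with $\tau=0$ for entropy and $\tau=1$ for mutual information. All results below cover both criteria.

## 3. Noise-Shaping Path Planning

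**Notations.** The Toeplitz matrix $\eta^{-1}\Gamma$ has symbol
$$S(\omega)=\eta^{-1}\sqrt{2\pi}\,\ell\sum_{a\in\mathbb Z}e^{-\ell^2(\omega+2\pi a)^2/2}.$$
Let $B_w=\operatorname{diag}(w)^{1/2}B\operatorname{diag}(w)^{1/2}$, and define
$$\phi(w)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\det(I+S(\omega)B_w)\,d\omega,\qquad \psi(w)=\phi(w)+\tau\phi(\mathbf 1-w).$$
Thus $\psi(w)$ is the value per column if the robots could divide their effort among the rows according to $w$. It is concave and has a unique maximizer $w^*\in\mathcal W$ (Lemma 8), with value $\psi^*$. Finding $w^*$ is a concave program in $r$ variables that does not involve $n$.

**NSPP$(m)$.** The planner rounds $w^*$ so that the rounding error lies at high frequencies, to which a smooth field is insensitive. Following [8], take the lags and coefficients
$$s_i=1+\sigma i^2,\qquad h_i=\prod_{j\ne i}\frac{s_j}{s_j-s_i}\qquad(0\le i,j<m),$$
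here with $\sigma=48r^3$. Set $u_t=0\in\mathbb R^r$ for $t\le0$. In stage $t=1,\dots,n$, compute
$$y_t=w^*+\sum_ih_iu_{t-s_i},\qquad x^{\rm NS}_t=\text{indicator of the $k$ largest entries of }y_t,\qquad u_t=y_t-x^{\rm NS}_t. \tag{1}$$
Ties are broken arbitrarily. For $m=1$, this is sum-up rounding.

**Theorem 1 (Time Complexity).** *Given $w^*$, NSPP$(m)$ takes $O(m^2+nrm)$ arithmetic operations.*

Indeed, the coefficients cost $O(m^2)$, and each stage needs $m$ vector operations and one linear-time selection.

**Theorem 2 (Performance Guarantee).** *For all $n,m\ge1$,*
$$G_n^*\le n\psi^*+C\log^2\ell,\qquad G(x^{\rm NS}_{1:n})\ge n\psi^*-C\log^2\ell-Cn\Big(\frac{2\sigma m^{3/2}}{\ell}\Big)^{m}.$$
*In particular, $m=\lfloor(\ell/(2e\sigma))^{2/3}\rfloor$ gives*
$$G_n^*-G(x^{\rm NS}_{1:n})\le C\log^2\ell+n\,e^{-c\ell^{2/3}}.$$

The proof is in Appendix A.2. As in [4], the parameter $m$ trades time for performance. Here, however, the time is polynomial in $m$, and the loss per column decreases as the correlation grows.

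## 4. Limits of Path Planning

**Notations.** Define the *gap*, and the *deficit* of an infinite path $x$, by
$$\Delta(\ell)=\psi^*-\lim_{n\to\infty}\frac{G_n^*}n,\qquad \delta(x)=\psi^*-\limsup_{n\to\infty}\frac{G(x_{1:n})}n .$$
The limit exists by subadditivity (Lemma 7), and $\delta(x)\ge\Delta\ge0$.

Call the task *balanced* if $\tau=0$ and $r=2$, or if $\tau=1$ and $r=2k$. Call it *unbalanced* otherwise.

**Theorem 3 (Two-Thirds Law).** *For every unbalanced task there is a set $\mathcal N\subset\mathbb R$, whose part in $[L,\infty)$ has Lebesgue measure at most $e^{-cL^{2/3}}$ for all $L\geq\ell_0$, such that for $\ell\notin\mathcal N$,*
$$\exp\big(-C\ell^{2/3}\log^{4/3}\ell\big)\le\Delta(\ell)\le\exp\big(-c\ell^{2/3}\big).$$

**Theorem 4 (Period of Near-Optimal Paths).** *Let $p^*(\ell)$ be the least period of an eventually periodic path with deficit at most $2\Delta(\ell)$. The set $\mathcal N$ in Theorem 3 can be chosen so that, for $\ell\notin\mathcal N$,*
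$$\exp\big(c\ell^{2/3}\big)\le p^*(\ell)\le\exp\big(C\ell^{2/3}\log^{4/3}\ell\big).$$

So even for one robot on three rows, an optimal infinite path is typically either aperiodic or of superpolynomial period. The same bound applies to the number of states of a deterministic finite-state controller, such as a fixed table that chooses each column from the preceding ones. The next result covers the excluded cases.

**Theorem 5 (Rational Allocations).** *If $pw^*\in\mathbb Z^r$ for an integer $p\ge2$, then some path of period $p$ has deficit at most $C\ell e^{-\pi^2\ell^2/p^2}$. For a balanced task, $w^*=\frac12\mathbf 1$ and*
$$c\,\ell^{-1}e^{-\pi^2\ell^2/4}\le\Delta(\ell)\le C\ell\, e^{-\pi^2\ell^2/4}.$$
*For $r=3$, we have $\Delta(\ell)\le\exp(-\ell^{2-o(1)})$ along an unbounded sequence of $\ell$, so Theorem 3 needs its exceptional set.*

The two criteria can therefore behave very differently. With two robots on four rows, alternating between two complementary pairs of rows has a mutual information deficit of $e^{-\Theta(\ell^2)}$. For entropy and $\ell\notin\mathcal N$, no path does better than $\exp(-\ell^{2/3+o(1)})$.

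The lower bound in Theorem 3 rests on a statement about binary sequences alone.

**Theorem 6 (Rigidity).** *There is an absolute constant $C_0$ with the following property. Let $0<\theta\le\frac14$ and $\Omega=\exp(C_0\theta^{-1}\log^2(1/\theta))$. Then there is an integer $1\le M\le\Omega$, depending only on $\theta$, such that for all $w\in[0,1]$ and $\varepsilon>0$: if for arbitrarily large $n$ some $x\in\{0,1\}^n$ satisfies*
$$\frac1{2\pi}\int_{-2\theta}^{2\theta}\Big|\sum_{t=1}^n(x_t-w)e^{it\omega}\Big|^2d\omega\le n\varepsilon, \tag{2}$$
*then $\operatorname{dist}(Mw,\mathbb Z)^2\le\Omega\varepsilon$.*

Theorems 3 to 6 are proved in Appendix B. Intuitively, a binary sequence of typical density can suppress the frequencies below $\theta$ only to about $e^{-1/\theta}$. This scale also appears in the bound of Borwein and Erdélyi for polynomials with restricted coefficients on short arcs [3]. The field suppresses the frequencies above $\theta$ to about $e^{-\ell^2\theta^2}$. The two effects balance at $\theta=\ell^{-2/3}$.

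## 5. Discussion

These results are asymptotic, and we report no experiments. The constants are not optimized: our choice of $m$ is positive only for $\ell$ above roughly $261r^3$, whereas the temperature field in [4] has $\ell\approx8$. On short transects, the end effect $C\log^2\ell$ dominates the loss in Theorem 2.

Theorem 3 bounds the distance between the optimal paths and the relaxation. It shows that no rounding can be certified against $\psi^*$ with a better exponent, but it is not a computational hardness result. We do not know whether its factor $\log^{4/3}\ell$ can be removed.

## 6. Conclusion

High correlation along the transect makes near-optimal planning easy: a concave program in $r$ variables and a feedback recursion lose only $\exp(-c\ell^{2/3})$ per column. For unbalanced tasks and typical $\ell$, the same exponent governs the gap between the optimal paths and the relaxation, and the length of any repeating pattern that can compete with them.

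## Appendix A. Noise-Shaping Path Planning

**Notations.** Write $w^{(n)}$ for the constant sequence of length $n$, $vv'$ for concatenation, and $\bar v$ for the average of the columns of $v$. For a finitely supported sequence $d$, let $\hat d(\omega)=\sum_td_te^{it\omega}$ and
$$\mathcal E(d)=\sum_{t,t'}e^{-(t-t')^2/\ell^2}\langle d_t,d_{t'}\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\|\hat d(\omega)\|^2J(\omega)\,d\omega .$$
By Poisson summation, $J(\omega)=\sqrt\pi\,\ell\sum_{a}e^{-\ell^2(\omega+2\pi a)^2/4}$. Hence
$$\ell e^{-\ell^2\omega^2/4}\le J(\omega)\le C\ell e^{-\ell^2\omega^2/4}\qquad(|\omega|\le\pi). \tag{3}$$

### A.1 Proof of Some Lemmas

**Lemma 7.** *With $\beta=C\log^2\ell$, the following hold for all $w\in\mathcal W$, $v\in\mathcal W^n$, and $v'\in\mathcal W^{n'}$:*

(a) $0\le G(w^{(n)})-n\psi(w)\le\beta$;

(b) $0\le G(v)+G(v')-G(vv')\le\beta$;

(c) $G(v)\le n\psi(\bar v)+\beta$.

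*Proof.* (a) For $w\in[0,1]^r$, $2F(w^{(n)})$ is a sum of $r$ Toeplitz log-determinants. Their symbols are $e^g$, where $g=\log(1+\lambda S)$ and $\lambda\in[0,r]$ is an eigenvalue of $B_w$.

We use the strong Szegő theorem [16, Chapters 2 and 6]. For smooth real $g$ with Fourier coefficients $g_a$, the $n\times n$ log-determinant minus $ng_0$ is nonnegative and increases to $\sum_{a\ge1}a|g_a|^2$. This limit is at most $\|g\|_2\|g'\|_2$.

On $[-\pi,\pi]$ we have $S\le C\ell e^{-\ell^2\omega^2/2}$ and $|S'|\le C(1+\ell^2|\omega|)S$. So
$$0\le g\le C\min(\log\ell,S),\qquad |g'|\le C(1+\ell^2|\omega|)\min(1,S).$$
Splitting the integrals at $|\omega|=3\sqrt{\log\ell}/\ell$ gives $\|g\|_2^2\le C\ell^{-1}\log^{5/2}\ell$ and $\|g'\|_2^2\le C\ell\log^{3/2}\ell$. Therefore
$$0\le F(w^{(n)})-n\phi(w)\le C\log^2\ell, \tag{4}$$
which gives (a).

(b) Let $V$ be the weight matrix of $vv'$, and let $Z'$ be a standard Gaussian vector independent of $Z$. The vector $V^{1/2}Z+(I-V)^{1/2}Z'$ has covariance $I+V^{1/2}KV^{1/2}$. So $F(v)+F(v')-F(vv')$ is the mutual information between its two blocks. It is nonnegative, and by data processing it is at most its value when all weights are $1$. That value is at most $C\log^2\ell$ by (4). The same holds for the complementary weights.

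(c) By (b), the $N$-fold repetition of $v$ has value at least $N(G(v)-\beta)$. Also by (b), shifting it cyclically changes its value by at most $\beta$. The first $n$ cyclic shifts average to $\bar v^{(Nn)}$. Concavity of $G$ and (a) give
$$Nn\psi(\bar v)+\beta\ge N(G(v)-\beta)-\beta.$$
Divide by $N$ and let $N\to\infty$. ∎

**Lemma 8.** *If $v$ and $v+d$ lie in $\mathcal W^n$, then for $0\le a\le1$,*
$$c\ell^{-2}\mathcal E(d)\le-\partial_a^2\,G(v+ad)\le C\mathcal E(d). \tag{5}$$
*Consequently, for every maximizer $w^*$ of $\psi$, every $v\in\mathcal W^n$, and every $w\in\mathcal W$,*
$$c\ell^{-2}\mathcal E(v-w^{*(n)})\le n\psi^*-G(v)+2\beta, \tag{6}$$
$$c\ell^{-1}\|w-w^*\|^2\le\psi^*-\psi(w). \tag{7}$$

*Proof.* Let $D=\operatorname{diag}(d)$. The second derivative of $F$ at weights $V$ in direction $\pm d$ is $-\frac12\operatorname{tr}(\Sigma D\Sigma D)$, where
$$\Sigma=K^{1/2}(I+K^{1/2}VK^{1/2})^{-1}K^{1/2}.$$
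We have $K/(1+\|K\|)\preceq\Sigma\preceq K$ and $\|K\|\le C\ell$. Since $B$ is positive definite,
$$c\ell^{-1}\,\Gamma\otimes I\preceq\Sigma\preceq C\,\Gamma\otimes I.$$
The expression $\operatorname{tr}(\Sigma_1D\Sigma_2D)$ is monotone in each positive semidefinite argument, and it equals $\mathcal E(d)$ when both are $\Gamma\otimes I$. This proves (5).

By (5) and Lemma 7,
$$n\psi^*+\beta\ge G\big(\tfrac12(v+w^{*(n)})\big)\ge\tfrac12G(v)+\tfrac12n\psi^*+c\ell^{-2}\mathcal E(v-w^{*(n)}),$$
which is (6). For (7), take $v=w^{(n)}$, divide by $n$, let $n\to\infty$, and use $J(0)\ge\ell$. ∎

**Lemma 9.** *Let $\alpha=k/r$. Then $w^*\to\alpha\mathbf 1$ as $\ell\to\infty$. For an unbalanced task there are a row $j$, an integer $q\ge1$, a constant $\kappa\ne0$, and a smooth function $f$ such that*
$$|w_j^*-f(\ell)|\le e^{-\ell^2},\qquad f(\ell)-\alpha\sim\frac{\kappa}{\log^q\ell},\qquad f'(\ell)\sim\frac{-q\kappa}{\ell\log^{q+1}\ell}.$$

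*Proof.* Put $\Lambda=\log(\sqrt{2\pi}\,\ell/\eta)$. Define $\tilde\psi$ like $\psi$, with $\phi$ replaced by the concave function
$$\tilde\phi(w)=\frac1{4\pi\ell}\int_{\mathbb R}\log\det(I+e^{\Lambda-u^2/2}B_w)\,du .$$
The function $\log\det(I+sB_w)$ is $r$-Lipschitz in $s\ge0$, so $|\psi-\tilde\psi|\le Ce^{-\pi^2\ell^2/2}$. By (7), any maximizer of $\tilde\psi$ on $\mathcal W$ lies within $e^{-\ell^2}$ of $w^*$. It suffices to study such a maximizer.

*The gradient.* We have
$$\partial_{w_j}\log\det(I+sB_w)=w_j^{-1}\big[sB_w(I+sB_w)^{-1}\big]_{jj}.$$
Let $\varrho(z)=\frac14\operatorname{sech}^2(z/2)$ be the logistic density. By Fubini's theorem,
$$\int_{\mathbb R}\frac{du}{1+e^{u^2/2-\Lambda-y}}=\sqrt{8\Lambda}\;\Theta(1/\Lambda,y),\qquad\text{where }\ \Theta(\epsilon,y)=\int_{\mathbb R}(1+\epsilon z)_+^{1/2}\varrho(z-y)\,dz .$$
So, with $\epsilon=1/\Lambda$, the gradient of $\tilde\psi$ is a positive multiple of the vector
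$$\mathcal G_j(w,\epsilon)=\frac{\Theta(\epsilon,\log B_w)_{jj}}{w_j}-\tau\,\frac{\Theta(\epsilon,\log B_{\mathbf 1-w})_{jj}}{1-w_j}.$$

*Smoothness at $\epsilon=0$.* Write $(1+a)_+^{1/2}=f_1(a)+f_2(a)$, where $f_1$ is smooth with bounded derivatives and $f_2$ is continuous and supported in $[-1,-\frac12]$. The contribution of $f_1$ to $\Theta$ can be differentiated under the integral. The contribution of $f_2$ is
$$|\epsilon|^{-1}\int f_2(a)\varrho(a/\epsilon-y)\,da.$$
It tends to $0$ with all its derivatives as $\epsilon\to0$, because $\varrho$ and its derivatives decay exponentially.

Both statements hold locally uniformly in the strip $|\operatorname{Im}y|<\pi$, where $\Theta$ is holomorphic in $y$. By Cauchy's formula for matrix functions, $\mathcal G$ is smooth near $(\alpha\mathbf 1,0)$. Moreover, the Taylor coefficient of $\epsilon^i$ in $\Theta$ is $\binom{1/2}{i}$ times a monic polynomial of degree $i$ in $y$.

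*The maximizer.* Let $\Pi$ be the orthogonal projection onto vectors with zero sum. At $(\alpha\mathbf 1,0)$ we have $\Pi\mathcal G=0$, and the derivative in $w$ along $\mathcal W$ is $-(\alpha^{-2}+\tau(1-\alpha)^{-2})I$. The implicit function theorem gives a smooth solution $\tilde w(\epsilon)\in\mathcal W$ of $\Pi\mathcal G=0$ with $\tilde w(0)=\alpha\mathbf 1$. By concavity, it maximizes $\tilde\psi$. This proves the first claim.

An unbalanced task has $r\ge3$, so
$$(B^2)_{22}-(B^2)_{11}=b^2-b^{2(r-1)^2}>0.$$
Since $B^2=\exp(2\log B)$, there is a least $q\ge1$ with $\zeta=\Pi\operatorname{diag}((\log B)^q)\neq0$. Then
$$\Pi\mathcal G(\alpha\mathbf 1,\epsilon)=\binom{1/2}{q}\Big(\frac1\alpha-\frac\tau{1-\alpha}\Big)\epsilon^q\zeta+O(\epsilon^{q+1}).$$
The scalar coefficient is nonzero for an unbalanced task. Hence $\tilde w_j(\epsilon)=\alpha+\kappa\epsilon^q+O(\epsilon^{q+1})$ with $\kappa\ne0$ for some $j$. Since $\tilde w$ is smooth, this expansion may be differentiated. Take $f(\ell)=\tilde w_j(1/\Lambda)$. ∎

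The next lemma combines a filter estimate as in [8] with a boundedness argument for error diffusion on a polytope (compare [1]).

**Lemma 10.** *In (1), put $u_t=0$ for $t>n$, and define $y_t$ by the same formula for all $t\ge1$. Then $\|u_t\|\le2r^2$ and $z_t:=y_t-u_{t-1}\in\mathcal W$ for all $t\geq1$.*

*Proof.* Let $\rho=\pi^2/(6\sigma)$. Then $h_0=\prod_{j\ge1}(1+1/(\sigma j^2))$ lies in $[1,e^\rho]$. For $i\ge1$,
$$|h_i|\le\frac{h_0}{\sigma i^2}\prod_{\substack{1\le j<m\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac{h_0}{\sigma i^2}\cdot\frac{2\,(m-1)!^2}{(m-1-i)!\,(m-1+i)!}\le\frac{2h_0}{\sigma i^2}.$$
Therefore $|h_0-1|+\sum_{i\ge1}|h_i|\le e^{3\rho}-1\le6/\sigma$.

Put $\mu=1/(2r)$. By Lemma 9, $w^*\in[\mu,1-\mu]^r$. Every $u_t$ has zero sum. Suppose the bound on $u$ holds before stage $t$. Then
$$\|z_t-w^*\|\le(6/\sigma)\,2r^2=\mu/2.$$
So $\mathcal W$ contains the ball of radius $\mu/2$ around $z_t$ within its affine hull. In particular, some $x\in\mathcal X$ satisfies $\langle u_{t-1},x-z_t\rangle\ge\frac\mu2\|u_{t-1}\|$.

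For $t\le n$, the vector $x_t^{\rm NS}$ is a nearest point of $\mathcal X$ to $y_t$. Hence
$$\|u_t\|^2\le\|u_{t-1}+z_t-x\|^2\le\|u_{t-1}\|^2-\mu\|u_{t-1}\|+r .$$
The right side is convex in $\|u_{t-1}\|\in[0,2r^2]$ and is at most $4r^4$ at both endpoints. This completes the induction. ∎

### A.2 Proof of Theorem 2

The bound on $G_n^*$ follows from Lemma 7(c).

Let $n'=n+s_{m-1}$. Extend the path to $v\in\mathcal W^{n'}$ by setting $v_t=z_t$ for $t>n$. For all $1\le t\le n'$,
$$v_t-w^*=\sum_ih_iu_{t-s_i}-u_t-\mathbb 1_{\{t=n+1\}}u_n. \tag{8}$$

For real $t$, let $g_t$ be the function $\omega\mapsto e^{it\omega}$ in $L^2$ of the normal distribution with mean $0$ and variance $\ell^{-2}$. The Gram matrix of $g_1,\dots,g_{n'}$ is $\Gamma$. Put $A(t)=g_tg_t^*$, and choose unit vectors $\xi_j$ with Gram matrix $B$. Then $F(v)=\frac12\log\det(I+\mathcal A(v))$, where
$$\mathcal A(v)=\eta^{-1}\sum_{t,j}v_{t,j}\,A(t)\otimes\xi_j\xi_j^* .$$

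For $a\le m$ we have $\|\partial_t^ag_t\|^2=(2a-1)!!\,\ell^{-2a}\le(m/\ell^2)^a$. By the Leibniz rule, $\|A^{(m)}(t)\|_1\le(2\sqrt m/\ell)^m$ in trace norm.

The $h_i$ are the Lagrange weights that extrapolate from the nodes $s_i$ to $0$, and $\prod_is_i\le\sigma^m m!^2$. Apply the interpolation remainder formula to $s\mapsto\operatorname{tr}(UA(t+s))$ for each self-adjoint contraction $U$. This gives
$$\Big\|\sum_ih_iA(t+s_i)-A(t)\Big\|_1\le\frac{\prod_is_i}{m!}\Big(\frac{2\sqrt m}\ell\Big)^m\le\Big(\frac{2\sigma m^{3/2}}\ell\Big)^m=:\epsilon_m.$$
Substitute (8) into $\mathcal A$ and collect the terms of each $u_t$. By Lemma 10,
$$\|\mathcal A(v)-\mathcal A(w^{*(n')})\|_1\le C(1+n\epsilon_m).$$
The same bound holds for the complementary weights.

On positive finite-rank operators, $\log\det(I+\cdot)$ is $1$-Lipschitz in trace norm. Together with Lemma 7, this yields
$$n'\psi^*-C(1+n\epsilon_m)\le G(v)\le G(x^{\rm NS}_{1:n})+(n'-n)\psi^*+\beta .$$
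This is the claimed lower bound. For the stated choice of $m$, we have $\epsilon_m\le e^{-m}$. ∎

## Appendix B. Limits of Path Planning

We identify a polynomial $Q$ with its coefficient sequence, so that $\hat Q(\omega)=Q(e^{i\omega})$ and $\|Q\|_1$ is the sum of the absolute values of its coefficients. In B.1 and B.2, all constants are absolute.

### B.1 Proof of a Lemma on Integer Polynomials

The construction of $Q$ below is the argument of Hilbert [9] and Fekete [7]. We additionally control its zero at $1$.

**Lemma 11.** *Let $0<\theta\le\frac14$ and $A=\exp(C\theta^{-1}\log^2(1/\theta))$. There is a polynomial $Q=(1-z)^\nu R$, with $R\in\mathbb Z[z]$ and $R(1)\ne0$, such that $\nu$, $\|Q\|_1$, and $\|R\|_1$ are at most $A$, and*
$$|\hat Q|+|\hat Q'|\le\theta/100\quad\text{on }[\theta,2\pi-\theta].$$

*Proof.* Let $N=\lceil C_1\theta^{-2}\log(1/\theta)\rceil$ and $\gamma=\cos(\theta/2)\le e^{-\theta^2/8}$. Let $T_j$ be the Chebyshev polynomials. Put $P_0=1$, and for $j\ge1$ define the monic real polynomial $P_j$ of degree $j$ by
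$$P_j(e^{i\omega})=2\gamma^je^{ij\omega/2}\,T_j\big(\cos(\omega/2)/\gamma\big).$$

Write a polynomial of degree at most $N$ as $Q=\sum_{j=0}^Nc_jP_j$. The $c_j$ are linear forms of determinant $1$ in the coefficients of $Q$. Since $\prod_{j=0}^N\gamma^{N/2-j}=1$, Minkowski's linear forms theorem gives a nonzero $Q\in\mathbb Z[z]$ with $|c_j|\le\gamma^{N/2-j}$ for all $j$.

On $[-1,1]$ we have $|T_j|\le1$ and $|T_j'|\le j^2$. So on $[\theta,2\pi-\theta]$, for $C_1$ large enough,
$$|\hat Q|+|\hat Q'|\le10N^3e^{-N\theta^2/16}\le\theta/100.$$
Since $1/\gamma\le\cosh\theta$, we also have $\|\hat Q\|_\infty\le2(N+1)e^{N\theta}$ on the whole circle.

Let $\nu\ge0$ be the order of the zero of $Q$ at $1$, and let $R=Q/(1-z)^\nu\in\mathbb Z[z]$. Taylor's formula and Bernstein's inequality give
$$|\hat Q(\omega)|\le\|\hat Q\|_\infty\,(N|\omega|)^\nu/\nu!\,. \tag{9}$$
A nonzero integer polynomial has $\|\hat Q\|_\infty\ge1$, so the maximum of $|\hat Q|$ is attained at some $|\omega|<\theta$. At that point, (9) gives $\nu!\le(N\theta)^\nu$. Hence $\nu\le eN\theta$.

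Finally, $|1-e^{i\omega}|\ge|\omega|/2$ on $[-\pi,\pi]$, so (9) also gives
$$\|\hat R\|_\infty\le(2N)^\nu\|\hat Q\|_\infty\le\exp(CN\theta\log N).$$
Each $\ell^1$ norm is at most $N+1$ times the corresponding supremum norm, and $N\theta\log N\le C\theta^{-1}\log^2(1/\theta)$. ∎

### B.2 Proof of Theorem 6

Take $Q,R,\nu,A$ from Lemma 11, and let $M=|R(1)|\le A$. We may assume $\varepsilon\le1/\Omega$, since otherwise the claim is trivial. Put $D=\lceil1/(\theta\sqrt\varepsilon)\rceil$. For $C_0$ large enough,
$$8A^2\le\Omega,\qquad D>\nu(2A+1),\qquad 16A^2\varepsilon D\le\tfrac14. \tag{10}$$
Let $x$ satisfy (2) with $n$ large. Put $d_t=x_t-w$ for $1\le t\le n$, and extend $x$ and $d$ by zero.

*Step 1: $x$ obeys a linear recurrence at almost all positions.* Let $Q_1=(1-z)Q$. Let $\varphi$ be the even function that equals $1$ on $[0,\theta]$, equals $0$ on $[2\theta,\pi]$, and is linear in between. As in [2, Lemma 3], use this cutoff to split $Q_1=Q_{\rm lo}+Q_{\rm hi}$, with Fourier transforms $\varphi\hat Q_1$ and $(1-\varphi)\hat Q_1$.

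By Lemma 11, $\hat Q_{\rm hi}$ and its Lipschitz constant are both bounded by $1/40$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\|Q_{\rm hi}\|_1\le(1+\pi/\sqrt3)/40<\tfrac12.$$
Since $|d_t|\le1$, it follows that $|Q_{\rm hi}*d|<\frac12$ everywhere. By (2), $\|Q_{\rm lo}*d\|_2^2\le4A^2n\varepsilon$.

For $\deg Q_1<t\le n$, the number $(Q_1*d)_t$ equals $(Q_1*x)_t$, because $Q_1(1)=0$. It is therefore an integer. Call $t$ *bad* if this integer is nonzero. A bad $t$ has $|(Q_{\rm lo}*d)_t|\ge\frac12$, so at most $16A^2n\varepsilon$ positions are bad.

*Step 2: $R*x$ is constant on many long windows.* Consider the windows of $D$ consecutive positions in $(\deg Q_1,n]$. By (10), at most $n/4$ of them contain a bad position. So at least $n/2$ contain none.

On such a window, the differences of order $\nu+1$ of $R*x$ vanish. Hence $R*x$ agrees there with a polynomial of degree at most $\nu$. Its values are integers in $[-A,A]$. A nonconstant polynomial of this degree takes each value at most $\nu$ times, so (10) forces it to be constant.

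On the window, $R*d=R*x-R(1)w$. The mean of $R*d$ over the window therefore has modulus at least $\operatorname{dist}(Mw,\mathbb Z)$.

*Step 3: these means are small on average.* Averaging over $D$ consecutive positions is a Fourier multiplier of modulus at most $\min(1,\pi/(D|\omega|))$. Sum the squared means over all windows, and split Parseval's integral at $|\omega|=2\theta$. By (2) and $\|d\|_2^2\le n$,
$$\frac n2\operatorname{dist}(Mw,\mathbb Z)^2\le A^2\Big(n\varepsilon+\frac{\pi^2n}{4D^2\theta^2}\Big)\le4A^2n\varepsilon .$$
Since $8A^2\le\Omega$, the theorem follows. ∎

### B.3 Proof of Theorem 3

Theorem 2 gives the upper bound $\Delta\le e^{-c_1\ell^{2/3}}$ for some $c_1>0$.

For the lower bound, let $L$ be a large power of $2$ and let $\ell\in[L,2L]$. Take $j$ and $f$ from Lemma 9. On this interval $f$ is monotone and $|f'|\ge L^{-2}$. So for every measurable $Y\subset[0,1]$,
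$$\big|\{\ell\in[L,2L]:f(\ell)\in Y\}\big|\le L^2|Y|. \tag{11}$$
Put $\theta=((\log L)/L)^{2/3}$, and take $M$ and $\Omega$ from Theorem 6. Both depend only on $L$.

Subadditivity gives $G_n^*\ge n(\psi^*-\Delta)$. By (6), an optimal path $x$ of length $n$ satisfies
$$\mathcal E(x-w^{*(n)})\le C\ell^2(n\Delta+2\beta).$$
Fix any $\varepsilon>C\ell e^{\ell^2\theta^2}\Delta$. By (3), row $j$ of $x$ satisfies (2) with $w=w_j^*$ for all large $n$. Applying Theorem 6 and letting $\varepsilon$ decrease gives
$$\operatorname{dist}(Mw_j^*,\mathbb Z)^2\le C\ell e^{\ell^2\theta^2}\,\Omega\,\Delta\le\exp\big(C\ell^{2/3}\log^{4/3}\ell\big)\,\Delta. \tag{12}$$

Put into $\mathcal N$ those $\ell\in[L,2L]$ with $\operatorname{dist}(Mf(\ell),\mathbb Z)\le2e^{-L^{2/3}}$. By (11), they have measure at most $4L^2e^{-L^{2/3}}$. For every other $\ell$,
$$\operatorname{dist}(Mw_j^*,\mathbb Z)\ge2e^{-L^{2/3}}-\Omega e^{-\ell^2}\ge e^{-L^{2/3}},$$
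and (12) gives the lower bound. Summing the measures over the powers of $2$ completes the proof. ∎

### B.4 Proof of Theorem 4

Keep the notation of B.3, and put $P=\exp(c_1L^{2/3}/8)$, so that $\Delta\le P^{-8}$. Add to $\mathcal N$ those $\ell\in[L,2L]$ for which $f(\ell)$ is within $2P^{-3}$ of a fraction in $[0,1]$ with denominator at most $P$. There are at most $2P^2$ such fractions. By (11), the added measure is at most $8L^2/P$, which preserves the bound on $\mathcal N$.

Let $\ell\notin\mathcal N$. Let $x$ be eventually periodic with period at most $P$, and let $\bar x$ be its mean over a period. Then $|\bar x_j-w_j^*|\ge P^{-3}$. By Lemma 7(c) and (7),
$$\delta(x)\ge\psi^*-\psi(\bar x)\ge c\ell^{-1}P^{-6}>2\Delta .$$
This proves the lower bound.

For the upper bound, repeat an optimal path of length $n=\lceil\beta/\Delta\rceil$. By Lemma 7(b), the deficit is at most $\Delta+\beta/n\le2\Delta$. Theorem 3 bounds $n$ as required. ∎

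### B.5 Proof of Theorem 5

List the rows in order, with row $j$ repeated $pw_j^*$ times. Assign the $pk$ entries of this list to $p$ columns according to their position modulo $p$. Since $pw_j^*\le p$, each column receives $k$ distinct rows. Repeating these columns gives a path $x$ of period $p$ and mean $w^*$.

The $p$ shifts of $x$ average to $w^*$ in every column. Expand $G$ around $w^{*(n)}$ at each shift, and average the expansions. The linear terms cancel, (5) bounds the remainders, and all shifts have the same deficit by Lemma 7(b).

The periodic sequence $x-w^*$ is bounded and has mean zero, so it contains only the frequencies $2\pi a/p$ with $0<a<p$. Letting $n\to\infty$ and using (3),
$$\delta(x)\le C\max_{0<a<p}J(2\pi a/p)\le C\ell e^{-\pi^2\ell^2/p^2}.$$

For a balanced task, the map $w\mapsto\mathbf 1-w$ preserves $\mathcal W$ and $\psi$. For $\tau=1$ this is immediate, and for $r=2$ the map exchanges the two rows. Uniqueness gives $w^*=\frac12\mathbf 1$, and $p=2$ gives the upper bound. Every path has $\|x_t-w^*\|^2=r/4$ in each column. So (3) gives
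$$\mathcal E(x-w^{*(n)})\ge\frac{nr}4\,\ell e^{-\pi^2\ell^2/4},$$
and (6) gives the lower bound.

Finally, let $r=3$. Reflecting the rows shows that $w_1^*=w_3^*$. By uniqueness, $w^*$ is continuous in $\ell$, and Lemma 9 gives $|w_j^*-k/3|\sim|\kappa|\log^{-q}\ell$. So along an unbounded sequence of $\ell$, this difference equals $1/D$ for an integer $D=O(\log^q\ell)$. Then $6Dw^*\in\mathbb Z^3$, and the first claim with $p=6D$ gives $\Delta\le\exp(-\ell^{2-o(1)})$. ∎
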